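\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{defin}{Definition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{fact}[thm]{Fact}
\newenvironment{ex}{\par\medskip\noindent{\bf Example(s)} }{\par\medskip}
\newcommand{\fn}[1]{\mbox{\sc #1}}

\title{Assessing Unification Grammars by Their Treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask which unification grammars remain tractable when
agreement features are added to them. The grammars have a context-free
constituent structure and path equations over acyclic feature graphs. The
width of a grammar is the largest treewidth of a constituent tree joined to
its feature graph.

If the width is bounded, the refinements of the grammar by one atomic-valued
feature compile into multiple context-free grammars of bounded fan-out and
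polynomial size. Recognition then takes time polynomial in the refinement
and the string. If the width is unbounded, no such compilation exists, and
such a recognizer would imply FPT${}={}$W[1]. Richer refinements may share
values and use the semantic forms and constraining equations of
Lexical-Functional Grammar. They generate only multiple context-free
languages in the first case. In the second case they generate all
recursively enumerable languages, up to a padding symbol. For grammars that
are closed under deletion of equations, it is decidable whether a given
number bounds the width.
\end{abstract}

\section{Introduction}
Over the years, several restrictions have been proposed that make
unification grammars tractable. Among them are the finite-copying grammars
of \cite{seki93}, the partially linear grammars of \cite{kw}, the
one-reentrant grammars of \cite{fw}, and the $k$-bounded Lexical-Functional
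Grammars (LFGs) of \cite{wk}. All of them stay within the multiple
context-free languages (in \cite{kw} this is stated as likely). However,
these restrictions are only sufficient conditions. They do not tell us
whether a better restriction would reach further.

Trautwein \cite{tra} showed that the answer cannot be read off from the
components of a grammar. A regular grammar and a feature theory with
quadratic unification already combine into a grammar with an NP-complete
recognition problem. He concluded that unification grammars have to be
analyzed as a whole. This leaves the question which property of the whole
is responsible. Keller and Weir \cite{kw} offer a heuristic: avoid an
unbounded number of unbounded, dependent branches.

In this paper, we will give an exact condition. We join the constituent
tree of a derivation to its feature graph, and call the treewidth of the
result the width of the derivation. We study a grammar together with its
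refinements. These keep the equations of the grammar, but may split its
categories, change its words, and add features with atomic values. First we
will show that bounded width is necessary and sufficient for a polynomial
compilation of the refinements into multiple context-free grammars of
bounded fan-out. Assuming FPT${}\neq{}$W[1], it is also necessary and
sufficient for polynomial recognition, with the refinement as part of the
input. Second we will allow shared values, semantic forms and constraining
equations in the refinements. Then bounded width is equivalent to multiple
context-freeness, to semilinearity, and to decidable emptiness. Third we
will show that a proposed bound on the width can be checked, provided that
the grammar is closed under deletion of equations.

So the proposals above do not end in the same class of languages by
accident. Unless FPT${}={}$W[1], a formalism that admits refinement and has
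a polynomial universal recognition problem generates only multiple
context-free languages. Closure under refinement is essential here. A
single grammar of unbounded width may well have an easy language, as the
deterministically copying grammars of \cite{seki93} show.

Several of our tools are borrowed. Treewidth was used in \cite{mp} to
explain decidability results for automata with storage. Our upper bound
follows the connection between graph grammars and multiple context-free
grammars in \cite{eh,weir}, and it uses Courcelle's theorem \cite{cou}.
Grid minors were used for undecidability in \cite{seese}, for
W[1]-hardness in \cite{gss,grohe}, and for lower bounds that depend on the
growth of the treewidth in \cite{kt}. Our size bound is an interchange
argument in the manner of \cite{orw}. A treewidth boundedness problem for a
separation logic is studied in \cite{bbiz}. The particular difficulty of
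unification is that one equation can identify any number of distant nodes.
Lemmas~\ref{Lprin} and~\ref{Lstep} deal with it.

The paper is organized as follows. Section~\ref{Sprel} collects the
preliminaries. Section~\ref{Swidth} defines width and refinement, and
states the main theorem. Sections~\ref{Sup} and~\ref{Slow} prove its two
halves. In Section~\ref{Sdec}, we show how to check a bound on the width.
In Section~\ref{Sfix}, we relate the growth of the width to the recognition
problem of a fixed grammar. Section~\ref{Sconc} concludes.

\section{Preliminaries}\label{Sprel}
\paragraph{Complexity theory.}
Quasi-polynomial time is time $2^{(\log n)^{O(1)}}$. The problem {\sc
Clique} asks whether a graph with $N$ vertices has $m$ pairwise adjacent
vertices. The assumption FPT${}\neq{}$W[1] says that no algorithm solves
{\sc Clique} in time $g(m)N^{O(1)}$ with $g$ computable \cite{df}.

\paragraph{Feature theory.}
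We use the simple feature theory of \cite{tra}, which derives from
\cite{smolka}, but we write paths from left to right. A {\em term} is a
variable followed by a possibly empty sequence of attributes. An equation
has the form $s\doteq s'$ or $s\doteq a$, where $s,s'$ are terms and $a$ is
an atom. A solution of a set of equations is an acyclic feature graph in
which all terms are defined and all equations hold. Atoms have no outgoing
edges.

Take a finite set of equations, and a finite prefix-closed set of terms
that includes the terms in these equations. Let $\sim$ be the least
equivalence on the terms and atoms that contains the equations and
satisfies
\[ s\sim s' \;\Longrightarrow\; sf\sim s'f
   \qquad\mbox{whenever $sf$ and $s'f$ are both in the set.} \]
Draw an $f$-edge from the class of $s$ to the class of $sf$. There is a
solution if, and only if, no class contains two atoms, no class with an
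atom has an outgoing edge, and there is no cycle. In that case the classes
themselves form a solution, the {\em principal graph}. Equivalent terms
have equal values in every solution.

\paragraph{Treewidth.}
A tree decomposition of a graph is a tree of vertex sets, called bags. Each
edge must lie within a bag, and the bags that contain a given vertex must
form a nonempty subtree. The treewidth is the least $k$ such that some
decomposition has bags of at most $k+1$ vertices. Removing a vertex lowers
the treewidth by at most one, and taking a minor does not raise it. For
$m\geq2$, the $m\times m$ grid and $K_{m,m}$ have treewidth $m$. A grid
minor consists of disjoint connected {\em branch sets} $B_{ij}$, with an
edge between any two sets that are neighbours in the grid.

\begin{fact}[\cite{cc}]\label{Fgrid}
There is a $\delta>0$ such that every graph of sufficiently large treewidth
$k$ has an $m\times m$ grid minor with $m\geq k^\delta$.
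\end{fact}

Consider finite relational structures in which some elements carry distinct
labels from a finite set. An {\em expression} builds such a structure from
a finite stock of basic ones by two operations. The {\em join} takes a
disjoint union and identifies elements with equal labels. {\em Forgetting}
a label removes it from the element that carries it. We abbreviate monadic
second-order to MSO.

\begin{fact}[\cite{cou}]\label{Fcou}
From an MSO sentence one can construct a finite tree automaton that accepts
exactly the expressions whose value satisfies the sentence.
\end{fact}

\begin{fact}[\cite{lag}]\label{Flag}
From $k$ one can compute the finitely many forbidden minors for treewidth
at most $k$. Hence one can compute an MSO sentence which says that the
treewidth exceeds $k$.
\end{fact}

\paragraph{Multiple context-free grammars.}
In a multiple context-free grammar (MCFG) a nonterminal derives tuples of
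strings. A rule forms a tuple by concatenating terminals and the components
of at most two other tuples, using each component exactly once. The {\em
fan-out} is the greatest length of a tuple. The languages of these grammars
are semilinear, and their emptiness is decidable. For a grammar $M$ of
fan-out $d$, a chart parser recognizes strings of length $n$ in time
polynomial in $|M|(n+1)^d$; see \cite{seki91}.

\section{The width of a unification grammar}\label{Swidth}
In the first part of this section, we will define unification grammars and
their width. In the second part, we will define refinements and state the
main theorem.

\paragraph{The grammars formally.}
A unification grammar $G$ has a start symbol $S$ and finitely many rules
\[ X_0\rightarrow u_0X_1u_1\ldots X_lu_l, \]
where the $X_i$ are nonterminals and the $u_i$ are terminal strings. Each
rule carries a finite set of equations in the variables $x_0,\ldots,x_l$.
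The {\em terms of the rule} are these variables and all prefixes of the
terms in its equations.

A derivation $t$ is a context-free derivation tree from $S$. We call its
rule applications {\em constituents}. Each constituent has its own
variable. The rule at a constituent $v$ contributes its equations, with
$x_0$ read as the variable of $v$ and $x_i$ as that of the $i$-th daughter.
The derivation is {\em valid} if all these equations together have a
solution. The language $L(G)$ consists of the yields of the valid
derivations. A grammar is {\em lexicalized} if every rule contains a
terminal. Such a grammar is off-line parsable: a derivation of a string of
length $n$ has at most $n$ constituents.

\begin{defin}
Let $t$ be a valid derivation. For a constituent $v$, let $e(v)$ consist of
$v$, its daughters, and the non-atomic nodes of the principal graph that
are values of terms of the rule at $v$. The graph $\Gamma(t)$ has the
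constituents and the non-atomic nodes as vertices, and it connects each $v$
to the other members of $e(v)$.

The {\em width} of $t$ is the treewidth of $\Gamma(t)$. We write $w_G(n)$
for the greatest width of a valid derivation with at most $n$ constituents,
or $0$ if there is none. The width of $G$ is the supremum of $w_G(n)$.
\end{defin}

Throughout, $c$ denotes the maximum, over the rules of $G$, of $l+1$ plus
the number of terms. Thus $|e(v)|\leq c$.

\begin{ex}
\begin{itemize}
\item Take a rule $S\rightarrow A\ldots A$ with $m$ daughters and equations
$x_1\doteq\ldots\doteq x_m$. For each letter $a$, take $A\rightarrow aA$
with $x_0\,\fn{first}\doteq a$ and $x_0\,\fn{rest}\doteq x_1$. Finally take
$A\rightarrow\epsilon$ with $x_0\doteq\mbox{\em nil}$. This grammar
generates the strings $w^m$. Put the constituents at depths $j$ and $j+1$,
with their non-atomic nodes, in the $j$-th bag. This shows that the width
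is at most $2m+1$.
\item The NP-complete grammar of \cite{tra} stores a truth assignment in a
binary tree of features. In each clause it walks down this tree along the
index of one variable. If $m$ clauses choose the same index of length $m$,
then $m$ disjoint paths of constituents touch the same $m$ nodes. This is a
$K_{m,m}$ minor, so $w_G(n)=\Omega(\sqrt n)$.
\end{itemize}
\end{ex}

\paragraph{Refinements.}
A grammar writer who adds number or case to a grammar does not build new
recursive structure. She only decorates the structure that is there.

\begin{defin}
A {\em plain refinement} of $G$ is a grammar $H$ whose nonterminals are
mapped to those of $G$, start symbol to start symbol. Each rule of $H$
originates from a rule of $G$ by the following steps.
\begin{enumerate}
\item Each nonterminal is replaced by one that is mapped to it.
\item The terminal strings are replaced by arbitrary terminal strings.
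\item Equations $s\,\fn{agr}\doteq a$ are added. Here $s$ is a term of the
original rule, $a$ is any atom, and \fn{agr} is one fixed attribute that
does not occur in $G$.
\end{enumerate}
\end{defin}

A rule of $G$ may be the origin of any number of rules. We regard the
origins as part of $H$, so every derivation of $H$ projects to one of $G$.
It is valid if, and only if, its projection is valid and the new equations
give at most one value to each non-atomic node and none to an atom. The two
derivations then have the same graph $\Gamma$.

LFG has further devices that build no recursive structure \cite{kb}. Values
can be shared. A semantic form is an atom that is distinct at each of its
uses. A constraining equation tests a value without supplying it.

\begin{defin}
In a {\em rich refinement}, step 3 adds statements of the forms
\[ s.\alpha\doteq s'.\beta,\qquad s.\alpha\doteq a,\qquad
   s.\alpha\doteq\nu,\qquad s.\alpha\doteq_c a. \]
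Here $\alpha,\beta$ come from a finite set of new attributes. Each of
$s,s'$ is a {\em place} of the rule: the mother, a daughter, or a term.

A derivation is accepted if its projection $t$ is valid and the following
holds. Every place in a statement denotes a vertex of $\Gamma(t)$. Read
$\nu$ as an atom private to the constituent where the rule is applied. The
statements of the first three forms generate an equivalence on atoms and on
pairs of a vertex and a new attribute. No two distinct atoms are
equivalent, and the two sides of every test $s.\alpha\doteq_c a$ are
equivalent.
\end{defin}

\begin{thm}\label{Tmain}
For every unification grammar $G$ the following are equivalent.
\begin{enumerate}
\item The width of $G$ is bounded.
\item For some $d$, every plain refinement $H$ of $G$ has an equivalent
MCFG of fan-out at most $d$ and size at most $d|H|^d$.
\item Every rich refinement of $G$ generates a multiple context-free
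language.
\item Every rich refinement of $G$ generates a semilinear language.
\item Emptiness is decidable for the rich refinements of $G$.
\end{enumerate}
If {\rm FPT${}\neq{}$W[1]}, they are also equivalent to:
\begin{enumerate}\setcounter{enumi}{5}
\item Given a plain refinement $H$ of $G$ and a string $w$, one can decide
in polynomial time whether $w\in L(H)$.
\end{enumerate}
The same holds if (2)--(6) are restricted to lexicalized refinements.
\end{thm}

\section{An upper bound}\label{Sup}
In this section we will show that (1) implies the other statements. We
assemble a derivation in the order of a tree decomposition. Little has to
be remembered about the part that is finished, and what is remembered
becomes a nonterminal of an MCFG.

\subsection{Compiling a plain refinement}
Fix $G$, a plain refinement $H$, and a number $k\geq1$. Put $K=c(k+1)$, and
take $K$ constituent labels and $K$ node labels.

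An {\em instance} of a rule of $H$ gives distinct constituent labels to the
mother and the daughters. It gives each term a value, which is a node label
or an atom of $H$. The equations must hold, and no proper prefix of a term
may have an atomic value. A {\em root instance} has no mother, no terms,
and one daughter, whose category is the start symbol. As a structure, an
instance has one vertex for each of its labels. It also has one unlabelled
element, which records the rule and the atomic values, and is related to
the vertex at each place.

A {\em diagram} is the value of an expression over instances. Its labelled
vertices are called {\em live}. Each instance contributes {\em arrows}:
\begin{itemize}
\item an $f$-arrow from the value of $s$ to the value of $sf$, for each of
its terms $sf$;
\item a \fn{val}-arrow from its $i$-th constituent to the value of $x_i$,
and a \fn{cat}-arrow from that constituent to $X_i$;
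\item an $i$-arrow from the mother to the $i$-th daughter.
\end{itemize}
A root instance contributes only a \fn{cat}-arrow. Atoms and nonterminals
count as constants and not as vertices. A diagram is {\em consistent} if
\begin{enumerate}
\item[(a)] arrows with the same source and name have the same target;
\item[(b)] the arrows form no cycle;
\item[(c)] each constituent is the mother in at most one instance and a
daughter in at most one, and in exactly one of each if it is not live;
\item[(d)] there is at most one root instance.
\end{enumerate}
It is {\em complete} if, in addition, it has a root instance and no live
vertices. A complete diagram is a derivation of $H$ together with a
solution of its equations. So this derivation is valid.

\begin{lem}\label{Lexpr}
Every valid derivation of width at most $k$, together with its principal
graph, is a complete diagram.
\end{lem}
\begin{proof}
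Take a rooted tree decomposition of $\Gamma(t)$ of width at most $k$. Add
$e(v)$ to each bag in which $v$ originally occurs. Since $v$ is adjacent to
the added vertices, this is again a tree decomposition. Its bags have at
most $K$ vertices. Going down from the root, label the vertices so that the
labels within each bag are distinct.

Attach the instance of each $v$ to one bag that contains $e(v)$, and the
root instance to one bag that contains the root constituent. Now work
upwards. At each bag, join the attached instances and the expressions of
the child bags. Then forget the labels of the vertices that are not in the
parent bag; at the top, forget all labels. The live vertices always lie in
the current bag. Hence the joins identify exactly the copies of the same
vertex.
\end{proof}

\begin{lem}\label{Lcomp}
In time $|H|^{O(k)}2^{O(k^2)}$ one can construct an MCFG $M$ of fan-out
$O(k)$ such that $L(M)\subseteq L(H)$, and $L(M)$ contains the yield of
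every valid derivation of width at most $k$. The constants depend only on
$G$.
\end{lem}
\begin{proof}
First, we assign a tuple of strings to a consistent diagram. Give each
constituent $v$ two points $v^-$ and $v^+$. An instance with mother $v_0$
and daughters $v_1,\ldots,v_l$ contributes the {\em segments}
\[ (v_0^-,v_1^-),\ (v_1^+,v_2^-),\ \ldots,\ (v_l^+,v_0^+), \]
which carry $u_0,\ldots,u_l$. If $l=0$, the only segment is
$(v_0^-,v_0^+)$. A root instance with daughter $v$ contributes empty
segments $(\mbox{\em begin},v^-)$ and $(v^+,\mbox{\em end})$.

By (c) and (d), at most one segment enters a point and at most one leaves
it. When $v$ is forgotten, both exist at $v^-$ and at $v^+$, and we
concatenate them. No loop arises, because the constituents form a forest
and the segments follow its left-to-right traversal. So there are at most
$2K+1$ segments. A complete diagram has just one, and it carries the yield.

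Second, we define the {\em summary} of a consistent diagram. It records:
\begin{itemize}
\item the labels in use, and whether there is a root instance;
\item for each live constituent, whether it is already a mother and whether
it is already a daughter;
\item for each live vertex and arrow name, whether the target is absent, a
constant, a live vertex, or a forgotten vertex, and in the two middle cases
which one;
\item which live vertices reach which by a nonempty path of arrows;
\item the end points of the segments.
\end{itemize}
The number of arrow names depends only on $G$. So there are
$|H|^{O(k)}2^{O(k^2)}$ summaries. The same bound holds for the instances.

The summaries of the arguments of an operation determine whether the result
is consistent, and if so, its summary. Indeed, the two parts of a join
share only live vertices. Hence (a) fails exactly when a live vertex has an
arrow of the same name in both parts, and the targets are not the same
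constant or the same live vertex. Reachability between live vertices is the
transitive closure of the two recorded relations, and any new cycle passes
through a live vertex. The remaining items, and the effect of forgetting,
can be read off directly. If an expression has a consistent value, then so
have its subexpressions.

The nonterminals of $M$ are the summaries, with one component for each
segment. There is a rule for each consistent instance, each consistent join
and each consistent forgetting. The start symbol is the summary of the
complete diagrams. Then $M$ generates exactly the yields of the complete
diagrams, and Lemma~\ref{Lexpr} finishes the proof.
\end{proof}

If $G$ has width at most $k$, then $L(M)=L(H)$ for every plain refinement
$H$. This proves (2), and the chart parser gives (6).

\subsection{Adding principles}
A complete diagram may identify more nodes than the equations require. That
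was harmless above, but it could make a constraining equation succeed by
mistake. So we have to recognize the principal graph.

An {\em occurrence} in a complete diagram is an instance together with one
of its terms. Two occurrences are {\em linked} if
\begin{enumerate}
\item[(i)] both are the variable of the same constituent, or
\item[(ii)] they are the two sides of an equation in one instance, or
\item[(iii)] they have the forms $sf$ and $s'f$, where $s$ and $s'$ have
the same value.
\end{enumerate}
Linked occurrences have the same value.

\begin{lem}\label{Lprin}
A complete diagram has the principal graph as its feature graph if, and
only if, the following holds. Any two occurrences with the same non-atomic
value are connected by links, and any occurrence with an atomic value is
connected to the left side of an equation $s\doteq a$.
\end{lem}
\begin{proof}
{\em Only if:} two equivalent terms are connected by a chain of equations
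and steps from $sf$ to $s'f$ with $s\sim s'$. Two occurrences of one term
are linked by (i) or (iii). So the chain consists of links until it reaches
an atom.

{\em If:} the diagram is a solution, so equivalent terms have equal values.
For the converse, go through the nodes in topological order, with the atoms
last. Suppose that terms with equal values are equivalent at all
predecessors of a node $z$. Then each link of type (iii) between
occurrences with value $z$ joins equivalent terms. So does each link of the
other types. Hence all terms with value $z$ are equivalent, and they are
equivalent to $z$ if $z$ is an atom. Thus the nodes are the classes of
$\sim$.
\end{proof}

A set of occurrences is a fixed number of sets of instances, one for each
term. Hence the condition of Lemma~\ref{Lprin} is expressible in MSO. Let a
{\em principle} be any MSO sentence about diagrams.

\begin{lem}\label{Lmso}
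Let $G$ have bounded width. From a plain refinement and a principle, one
can construct an MCFG for the yields of those valid derivations that, with
their principal graph, satisfy the principle. In particular, one can
construct an MCFG for any rich refinement of $G$.
\end{lem}
\begin{proof}
Apply Fact~\ref{Fcou} to the conjunction of the principle and the condition
of Lemma~\ref{Lprin}. The derivation trees of $M$ in Lemma~\ref{Lcomp} are
expressions, so we can pair the nonterminals of $M$ with the states of the
automaton. By Lemma~\ref{Lexpr}, no derivation is lost.

Given a rich refinement, drop its new statements but keep its rules apart.
This leaves a plain refinement. The equivalence generated by the statements
is a connectivity relation. Hence the acceptance condition is a principle.
\end{proof}

This proves (3), (4) and (5). It also adds to the examples in
\cite[Section~5]{tra} of a feature theory that gives no lower bound.
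Principles can describe grids, so their satisfiability in feature graphs is
undecidable. Yet a fixed grammar of bounded width that uses them is
recognized in polynomial time.

\section{Lower bounds}\label{Slow}
We will now show that unbounded width refutes (2)--(5), and also (6) unless
FPT${}={}$W[1]. Nothing is assumed about the way in which the grammar
produces its wide derivations. All refinements in this section are
lexicalized.

\subsection{A refinement that solves constraints}\label{Scon}
Let $D$ be a finite set of new atoms. We define a plain refinement $U_D$ of
$G$. Its terminals are the triples $(r,P,R)$, where $r$ is a rule of $G$
with $l$ daughters, $P$ is a set of terms of $r$, and $R$ is a set of maps
from $\{0,\ldots,l\}\cup P$ to $D$. For each $\rho\in R$ there is a rule
\[ (X_0,\rho(0))\;\rightarrow\;
   (r,P,R)\;(X_1,\rho(1))\ldots(X_l,\rho(l)). \]
It carries the equations of $r$, and $s\,\fn{agr}\doteq\rho(s)$ for all
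$s\in P$. A new start symbol gets a copy of every rule for a nonterminal
$(S,a)$.

A {\em constraint system} on a valid derivation $t$ of $G$ gives each
constituent $v$ a set $R_v$ of maps from $e(v)$ to $D$. A solution is a map
from the vertices of $\Gamma(t)$ to $D$ whose restriction to each $e(v)$ is
in $R_v$. The {\em code} of the system is a string with one terminal
$(r,P,R)$ for each $v$, in preorder. Here $r$ is the rule at $v$, $P$ is
the set of its terms with a non-atomic value, and $R$ is $R_v$ transferred
from the vertices to the places that denote them.

\begin{fact}\label{Fcode}
A constraint system has a solution if, and only if, its code is in
$L(U_D)$.
\end{fact}
\begin{proof}
A preorder list of rules determines a tree. So every derivation of the code
projects to $t$, and amounts to a choice of one map from each $R_v$. The
nonterminals match exactly when these maps agree on the constituents. The
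derivation is valid exactly when they agree on the nodes.
\end{proof}

A {\em grid system} has a variable with values in $D$ at each point of a
grid, and constraints on single points and on pairs of neighbours. If that
grid is a minor of $\Gamma(t)$, the grid system translates into a
constraint system on $t$. We demand equality along the edges inside each
branch set. We put each unary constraint on one vertex of its branch set,
and each binary constraint on one edge between its two branch sets. This is
possible because every vertex and every edge lies within some $e(v)$. The
translation preserves solvability.

\subsection{The reduction from Clique}
The following reduction adapts the one in \cite{gss}.

\begin{lem}\label{Lclique}
Let $G$ have unbounded width. If recognition for the lexicalized plain
refinements of $G$ takes polynomial time, then {\rm FPT${}={}$W[1]}.
\end{lem}
\begin{proof}
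Let a graph with vertex set $V$, $|V|=N$, and a number $m$ be given. Take
$D=V\times V$ and the following $m\times m$ grid system. A point on the
diagonal has a value $(a,a)$. Any other point has a value $(a,b)$ with $a$
adjacent to $b$. Neighbours in a row agree in the first component, and
neighbours in a column agree in the second. The solutions are the maps
$(i,j)\mapsto(a_i,a_j)$ where $a_1,\ldots,a_m$ is a clique.

Enumerate the valid derivations of $G$ until one has an $m\times m$ grid
minor. By Fact~\ref{Fgrid} the search ends, in a time that depends only on
$m$. Translate the grid system, and let $w$ be the code of the result. Let
$H$ consist of the rules of $U_D$ whose terminal occurs in $w$. Each
terminal has at most $2N^{2c}$ rules, so $H$ and $w$ are computed in time
$g(m)N^{O(1)}$ with $g$ computable. By Fact~\ref{Fcode}, $w\in L(H)$ if,
and only if, the clique exists.
\end{proof}

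\subsection{No small multiple context-free grammars}
The next bound needs no assumption from complexity theory. Let $H_D$ be the
part of $U_D$ in which the sets $R$ have one element. It has $O(|D|^c)$
rules.

\begin{lem}\label{Lsize}
Let $G$ have a valid derivation $t$ with $n$ constituents and width $k$. If
$M$ is an MCFG of fan-out $d$ for $L(H_D)$, then
\[ |D|^{(k+1-c)/3}\;\leq\;O(|M|)\,(n+1)^{10d}. \]
\end{lem}
\begin{proof}
We first arrange that each rule of $M$ introduces at most one terminal. A
rule has at most $2d$ argument components and at most $3d$ terminal strings
around them. We collect the arguments in one tuple, grow the terminal
strings letter by letter in extra components, and concatenate at the end.
This gives $O(|M|)$ nonterminals and fan-out at most $5d$.

Let $\sigma$ be any map from the vertices of $\Gamma(t)$ to $D$. Let
$w_\sigma$ be the code of the system in which $R_v$ contains only the
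restriction of $\sigma$. It has one letter for each constituent, and it is
in $L(H_D)$. Fix a derivation of $w_\sigma$ in $M$. The {\em signature} of
a node $y$ of that derivation consists of its nonterminal and the positions
at which its components begin and end. There are $O(|M|)(n+1)^{10d}$
signatures. The signature determines the set $I$ of constituents whose
letters $y$ covers. Thus it determines the {\em cut} of $y$: the set of
vertices that lie both in an $e(v)$ with $v\in I$ and in an $e(v')$ with
$v'\notin I$.

Form a bag at $y$ from the cuts of $y$ and of its children. Add $e(v)$ if
$y$ introduces the letter of $v$. A vertex $z$ then occurs exactly on the
least subtree that connects the nodes introducing letters of constituents
$v$ with $z\in e(v)$. So these bags form a tree decomposition of
$\Gamma(t)$. Some bag has at least $k+1$ vertices, and therefore some cut
has at least $b=(k+1-c)/3$ vertices. Assign to $\sigma$ the signature of a
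node with such a cut.

Suppose that $\sigma$ and $\sigma'$ get the same signature. Exchanging
subderivations gives a string in $L(H_D)$ with the letters of $w_\sigma$ on
$I$ and those of $w_{\sigma'}$ elsewhere. This string is the code of a
constraint system on $t$, which has a solution by Fact~\ref{Fcode}. Hence
$\sigma$ and $\sigma'$ agree on the cut. So one signature serves at most a
fraction $|D|^{-b}$ of all maps, and there are at least $|D|^b$ signatures.
\end{proof}

Suppose that the width is unbounded and that (2) holds with the constant
$d$. Choose $t$ with $(k+1-c)/3>(c+1)d$, and let $|D|$ grow. For large $D$
we have $|H_D|\leq|D|^{c+1}$, which contradicts Lemma~\ref{Lsize}.

\subsection{Generating the recursively enumerable languages}
In the previous reductions we knew where the grid was, and wrote that
knowledge into the string. Now the refinement has to guess a grid and
verify it. Constraining equations will ensure that every message has a
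sender. Semantic forms will ensure that the squares of the grid close.

We describe computations by tiles. A {\em tile system} is a finite set of
tiles with a horizontal and a vertical relation. Some tiles are {\em left},
{\em right}, {\em initial} or {\em final}, and each initial tile bears a
letter. Horizontally related tiles agree in being final. Vertically related
tiles agree in being left and in being right.

A {\em row} is a horizontally related sequence of tiles in which the first
tile is left and the last tile is the only right one. A {\em run} is a
sequence of rows of equal length, each vertically related to the next at
every position. It starts with a row of initial tiles. It stops at its
first row of final tiles, and is infinite if there is no such row.

\begin{fact}\label{Ftile}
From a Turing machine that accepts $L\subseteq\Sigma^*$, one can construct
a tile system with letters in $\Sigma\cup\{\sharp\}$, $\sharp\notin\Sigma$,
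that has no infinite run. Moreover, erasing $\sharp$ from the letters of
the first rows of the runs gives exactly $L$.
\end{fact}
\begin{proof}
This is the usual tableau. Take a deterministic machine with one one-way
infinite tape that counts its steps, so that it never repeats a
configuration. Rows are configurations between end markers, and tiles are
windows of three cells. The vertical relation computes the middle cell. It
offers no successor if the machine halts or runs into an end marker. Rows
of initial tiles are initial configurations, with $\sharp$ as the letter of
a blank. Final tiles carry an extra bit on either side. This bit is $0$ at
the left end and $1$ at the right end, and it can change only at an
accepting state. An infinite run would repeat a configuration.
\end{proof}

\begin{lem}\label{Lre}
Let $G$ have unbounded width. From a Turing machine that accepts $L$, one
can construct a lexicalized rich refinement $H$ of $G$ such that erasing
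$\sharp$ from $L(H)$ gives $L$.
\end{lem}
\begin{proof}
Take the tile system of Fact~\ref{Ftile}. A {\em record} is a group of five
new attributes, its fields \fn{id}, \fn{tile}, \fn{east}, \fn{south} and
\fn{sent}. To equate two records is to equate all corresponding fields.
Every vertex has four records called {\em channels}. A constituent also has
records {\em own}, {\em in} and {\em out}.

Each rule of $G$ is the origin of one rule of $H$ for every combination of
the choices below. Let $v$ be the mother and $v_1,\ldots,v_l$ the
daughters.
\begin{enumerate}
\item For each channel, the rule may equate that channel of $v$ with the
same channel at any of its other places.
\item The constituent $v$ may be a {\em holder} of a tile $\tau$. Then its
own record gets $\fn{id}\doteq\nu$, $\fn{tile}\doteq\tau$ and
$\fn{sent}\doteq+$. A holder may {\em send} on any of its channels, by
equating that channel with its own record. A holder of an initial tile may
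be a {\em top holder}.
\item The rule has one terminal, in front. This is the letter of $\tau$ if
$v$ is a top holder, and $\sharp$ otherwise.
\item The rule equates $\mbox{\em out}(v_i)$ with $\mbox{\em in}(v_{i+1})$
for $1\leq i<l$, and $\mbox{\em out}(v_l)$ with $\mbox{\em out}(v)$ if
$l>0$. Let $\mbox{\em next}(v)$ be $\mbox{\em in}(v_1)$, or $\mbox{\em
out}(v)$ if $l=0$. The rule equates $\mbox{\em in}(v)$ with $\mbox{\em
own}(v)$ if $v$ is a top holder, and with $\mbox{\em next}(v)$ otherwise. A
top holder of a right tile sets the \fn{tile} of $\mbox{\em next}(v)$ to a
new atom {\em end}.
\item A holder of a tile $\tau$ that is not right has an {\em east record}.
For a top holder this is $\mbox{\em next}(v)$. Any other holder chooses one
of its channels, and tests $\fn{sent}\doteq_c+$ on it. The holder equates
its own \fn{east} with the \fn{id} of this record. It sets the \fn{tile} of
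this record to a horizontal successor of $\tau$.
\item A holder of a tile $\tau$ that is not final chooses one of its
channels as its {\em south record}, and tests $\fn{sent}\doteq_c+$ on it.
It equates its own \fn{south} with the \fn{id} of this record. It sets the
\fn{tile} of this record to a vertical successor of $\tau$.
\item A holder that has both records equates the \fn{south} of its east
record with the \fn{east} of its south record.
\end{enumerate}
A new start symbol gets copies of the rules for $S$. These copies also set
the \fn{tile} of {\em out} to {\em end}, and the \fn{tile} of {\em in} to
some left tile.

\medskip\noindent{\bf Only strings of $L$ arise:}
consider an accepted derivation. By 4, $\mbox{\em next}(v)$ is equated with
the own record of the next top holder in preorder. If there is none, it is
equated with the record {\em out} of the root. So the tiles of the top
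holders form a row, and the yield is the sequence of their letters with
extra symbols $\sharp$.

The fields \fn{sent} are equated only as parts of whole records, and they
receive $+$ only in own records of holders. So a record that passes the
test is equated with the own record of a holder. That holder is unique,
because different holders have different \fn{id}s. Thus the east and south
records of a holder $p$, where present, determine holders $E(p)$ and
$Z(p)$.

Suppose that holders $p_1,\ldots,p_n$ carry a row that is not final, and
that $E(p_i)=p_{i+1}$ for $i<n$. Put $q_i=Z(p_i)$. By 6, the tile of $q_i$
is a vertical successor of the tile of $p_i$. So $q_1$ holds a left tile,
and $q_i$ holds a right tile exactly for $i=n$. For $i<n$, choice 7 at
$p_i$ equates the \fn{id} of $q_{i+1}$ with the \fn{id} of $E(q_i)$. Hence
$E(q_i)=q_{i+1}$, and by 5 the holders $q_1,\ldots,q_n$ carry a row again.
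Starting with the top holders and repeating this step, we obtain a run. By
Fact~\ref{Ftile}, the yield without $\sharp$ is in $L$.

\medskip\noindent{\bf Every string of $L$ arises:}
take a run for the string, with $a$ rows and $b$ columns. By
Fact~\ref{Fgrid}, some valid derivation $t$ of $G$ has a grid minor with
$a$ rows and $2b^2$ columns. Merge the columns in pairs. Each branch set
now contains an edge, and hence a constituent. Choose one constituent in
each set. By the theorem of Erd\H{o}s and Szekeres, there are $b$ columns
whose chosen constituents in the first row are monotone in preorder. Mirror
the grid if they decrease. Merge the columns in between into these columns,
and discard the rest. We obtain an $a\times b$ grid minor with constituents
$p_{ij}\in B_{ij}$, where $p_{11},\ldots,p_{1b}$ are in preorder.

Let $p_{ij}$ hold the tile at position $(i,j)$ of the run, and let the
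$p_{1j}$ be the top holders. Choice 4 connects the neighbours in the first
row. For every other pair of neighbours, take a path in $\Gamma(t)$ between
the two holders, inside the union of their branch sets. Horizontal pairs
use channel 1 or 2, according to the parity of the column. Vertical pairs
use channel 3 or 4, according to the parity of the row. Paths on the same
channel are then disjoint. By choice 1, we equate the channel along each
path. The holder at the right or lower end sends on it, and the holder at
the other end takes it as its east or south record.

All tests succeed. To see that no distinct atoms are equated, fill the own
record of each holder with its private atom, its tile, the private atoms of
its right and lower neighbours where these exist, and $+$. Copy these
records along the paths and along the equations of choice 4. Give the
\fn{tile} of {\em out} at the root the value {\em end}, copy it likewise,
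and give all remaining fields one default value. This satisfies every
equation.
\end{proof}

Erasing a letter preserves semilinearity and emptiness. So Lemma~\ref{Lre}
with $L=\{a^{2^n}\mid n\geq0\}$ refutes (3) and (4). With arbitrary
machines it refutes (5). Together with Lemmas~\ref{Lclique}
and~\ref{Lsize} and Section~\ref{Sup}, this proves Theorem~\ref{Tmain}.

\section{On deciding the width}\label{Sdec}
A restriction on grammars is more useful if it can be checked. In general
this is impossible for the width. Unification grammars simulate Turing
machines \cite{johnson}, so their emptiness is undecidable. Now concatenate
an arbitrary grammar with one of unbounded width. The result has unbounded
width if the first language is nonempty, and no valid derivation otherwise.

This argument depends on equations that make derivations fail. Call a
grammar {\em hereditary} if deleting an equation from one of its rules
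always gives another of its rules. Every grammar has a finite hereditary
closure, whose width is at least its own.

For hereditary grammars we will search for a derivation just above the
proposed bound, a device known from the verification of message passing
programs \cite{bejq}. It is not obvious that such a derivation exists,
because deleting one equation can undo any number of identifications. The
equations have to be deleted in the right order.

\begin{lem}\label{Lstep}
Let $t$ be a valid derivation with at least one equation. Then one equation
can be deleted at one constituent so that the width drops by at most two.
\end{lem}
\begin{proof}
Order the principal graph topologically. Let $z$ be the last node that is
the value of the sides of an equation. This node has no outgoing edge. For
such an edge would lead to the value of a prefix of a side of an equation,
and the value of that side would come after $z$. Delete an equation with
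value $z$, say at the constituent $v$. The resulting derivation $t'$ is
valid, and only the rule at $v$ can have lost terms.

We claim that occurrences which survive in $t'$, and which have the same
non-atomic value $y\neq z$ in $t$, are equivalent in $t'$. We use induction
along the topological order. By Lemma~\ref{Lprin}, the occurrences are
connected by links in $t$. All variables survive, and so do all equations
with value $y$. So an occurrence with value $y$ that disappears takes part
only in links of type (iii). These links are transitive, and therefore the
occurrence can be bypassed.

The links of types (i) and (ii) in the resulting chain still join
equivalent terms. Consider a link of type (iii) between surviving
occurrences $sf$ and $s'f$. Then $s$ and $s'$ survive too. Their common
value in $t$ precedes $y$ and has an outgoing edge, so it is neither an
atom nor $z$. By induction $s$ and $s'$ are equivalent in $t'$, and hence
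so are $sf$ and $s'f$. This proves the claim.

Deleting an equation identifies no new terms and makes no node atomic. By
the claim, if we remove $v$, $z$ and then any isolated vertices from
$\Gamma(t)$, we are left with a subgraph of $\Gamma(t')$.
\end{proof}

\begin{thm}\label{Tdec}
Given a hereditary grammar $G$ and a number $k\geq0$, it is decidable
whether the width of $G$ is at most $k$.
\end{thm}
\begin{proof}
Suppose that some valid derivation has width above $k$. Delete its
equations one at a time, as in Lemma~\ref{Lstep}. All derivations in this
sequence belong to $G$. Take the last one whose width is above $k$. If it
has a successor, its width is at most $k+2$. Otherwise it has no equations.
Then each node is adjacent only to one constituent and to the mother of
that constituent, so the width is at most $2$.

Hence the width of $G$ exceeds $k$ if, and only if, some valid derivation
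has width $k+1$ or $k+2$. Take the expressions of Section~\ref{Sup} for
$H=G$ and the bound $k+2$. The graph $\Gamma(t)$ is definable in a complete
diagram. By Lemma~\ref{Lprin} and Fact~\ref{Flag}, an MSO sentence says
that a diagram is complete, has the principal graph, and has width above
$k$. By Lemma~\ref{Lexpr}, the automaton of Fact~\ref{Fcou} for this
sentence accepts some expression exactly when the width of $G$ exceeds $k$.
Emptiness of finite tree automata is decidable.
\end{proof}

Thus the hereditary grammars of width at most $k$ form a decidable class
for each $k$. The union of these classes consists of exactly the hereditary
grammars that satisfy statements (1)--(5) of Theorem~\ref{Tmain}. Trying
$k=0,1,2,\ldots$ finds the width whenever it is bounded. We do not claim to
decide whether a bound exists.

\section{On fixed grammars}\label{Sfix}
In statement (6) the refinement is part of the input, whereas the hard
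grammar of \cite{tra} is fixed. For fixed refinements it matters how fast
the width grows.

\begin{thm}\label{Tfix}
Let $G$ be a unification grammar, and consider its lexicalized plain
refinements.
\begin{enumerate}
\item[(a)] If $w_G(n)\leq(\log n)^{O(1)}$, they are recognized in
quasi-polynomial time, even when the refinement is part of the input.
\item[(b)] Otherwise, one of them has no quasi-polynomial recognizer,
unless for every $\varepsilon>0$ SAT has circuits of size
$2^{m^\varepsilon}$ for infinitely many input lengths $m$.
\item[(c)] If $w_G(n)\geq n^\varepsilon$ for some $\varepsilon>0$ and all
large $n$, one of them generates a language that is NP-hard under
reductions by circuits of polynomial size.
\item[(d)] If $w_G(n)$ is not $O(\log n)$, one of them generates a language
that is not multiple context-free.
\end{enumerate}
\end{thm}
\begin{proof}
For (a), apply Lemma~\ref{Lcomp} with a polylogarithmic bound $k$ on
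$w_G(n)$, where $n$ is the length of the string. For (d), apply
Lemma~\ref{Lsize} with $|D|=2$.

By the tableau proof of Cook's theorem, there are a finite set $D$ and a
constant $a$ such that SAT instances of length $m$ reduce in polynomial
time to grid systems over $D$ of side at most $m^a$. Take a valid
derivation with at most $n$ constituents and large width $k$. By
Fact~\ref{Fgrid} and Section~\ref{Scon}, the instances of any length $m\leq
k^{\delta/a}$ reduce to the recognition of strings of length at most $n$ by
$U_D$. A circuit of size $n^{O(1)}$ computes this reduction, with the
derivation and its grid minor built in.

In case (c) we can take $n$ polynomial in $m$. In case (b), suppose that
$L(U_D)$ is recognized in time $2^{O((\log n)^b)}$ with $b\geq1$. For every
$C$ there are arbitrarily large $k$ with $k\geq(\log n)^C$. For these, the
instances of length $m=\lfloor k^{\delta/a}\rfloor$ have circuits of size
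$2^{O(k^{b/C})}$. This is below $2^{m^\varepsilon}$ once $C$ and $k$ are
large.
\end{proof}

One might hope to replace W[1]-hardness in Lemma~\ref{Lclique} by
NP-hardness. A regular grammar with three rules shows that this is
unlikely.

\begin{ex}
Let two pointers move along one list at different speeds:
\[\begin{array}{ll}
S\rightarrow\sharp A & x_1\,\fn{slow}\doteq x_1\,\fn{fast}\\
A\rightarrow\sharp A & x_1\,\fn{slow}\doteq x_0\,\fn{slow next},\quad
                       x_1\,\fn{fast}\doteq x_0\,\fn{fast next next}\\
A\rightarrow\sharp
\end{array}\]
Let $v_0,\ldots,v_n$ be the constituents of category $A$. Let $y_i$ be the
value of the variable of $v_i$, and let $z_0,\ldots,z_{2n}$ be the list.
For $i<n$,
\[ e(v_i)=\{v_i,v_{i+1},y_i,y_{i+1},z_i,z_{i+1},
            z_{2i},z_{2i+1},z_{2i+2}\}. \]

The width is $O(\log n)$. For $1\leq\theta\leq2$, form a bag from the root,
its node, and all vertices whose index is within distance $2$ of $2^j$ or
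of $\theta2^j$ for some $j\geq0$. The set $e(v_i)$ lies in the bag with
$\theta2^j=i$, and $e(v_0)$ lies in every bag. Each vertex occurs for an
interval of values of $\theta$. So the bags, in the order of $\theta$, form
a tree decomposition.

The width is also unbounded. Let $n\geq2^{2m}$. For $m\leq j<2m$, the
constituents $v_i$ with $2^j\leq i<2^{j+1}$ form a path, which we take as a
row. For $2^m\leq i<2^m+m$, take the path
$v_i,z_{2i},v_{2i},z_{4i},\ldots$ as a column. The columns are disjoint and
meet all rows in the same order. So there is an $m\times m$ grid minor.

Now consider recognition for the lexicalized plain refinements of this
grammar, with the refinement as part of the input. This problem is in NP,
since a derivation can be guessed and checked. By Lemma~\ref{Lclique}, it
is not in P unless FPT${}={}$W[1]. By Theorem~\ref{Tfix}(a), it is not
NP-hard unless all of NP takes quasi-polynomial time.
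\end{ex}

\section{Conclusions}\label{Sconc}
We have measured a unification grammar by the treewidth of its constituent
trees and feature graphs taken together. With bounded width, its
refinements are multiple context-free, whatever MSO principles are imposed
on them. With unbounded width, one atomic-valued feature makes recognition
W[1]-hard when the refinement is part of the input. Shared values, semantic
forms and constraining equations then give every recursively enumerable
language, up to padding. For hereditary grammars, each bound on the width
can be checked.

Two matters remain open. Lemmas~\ref{Lprin} and~\ref{Lstep} use acyclicity,
and we have not treated cyclic feature graphs. Furthermore, we do not know
whether statement (3) of Theorem~\ref{Tmain} characterizes bounded width
when only plain refinements are allowed. By Theorem~\ref{Tfix}(d), a
counterexample would need a width that is unbounded but $O(\log n)$.

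\end{document}
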